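# A Short Proof of the Type-II Threshold of the Binarizing NUV Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—Keusch and Loeliger have shown that type-II estimation with their two-level NUV prior (normal with unknown variance) selects the nearer level once the likelihood variance exceeds an explicit threshold. Their theorem assumes a scalar Gaussian likelihood whose mean is not the midpoint of the levels. In this paper, we give a short proof that can be checked by hand. A change of variables splits the cost into two functions of one variable each, and the threshold is the maximum of a single rational function. The proof also settles the case of equality, where the original wording needs a small correction. The companion theorem on scalar joint MAP estimation is reproved as well.**

***Index Terms*—Binarizing priors, normal with unknown variance (NUV), type-II estimation, marginal likelihood.**

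## I. Introduction

Consider estimating a real variable that should take one of two values, $a$ or $b$. Keusch, Malmberg, and Loeliger [1] expressed this preference by a product of two normal densities, centered at $a$ and $b$, with unknown variances. For fixed variances, such a prior is Gaussian, which makes it attractive for discrete-level control by Kalman-type algorithms [1]–[3].

It is natural to ask when the resulting estimate is actually binary. For a scalar Gaussian likelihood, Keusch and Loeliger [2] answered this question with two theorems. The main one, [2, Theorem 2], concerns type-II estimation, which is the method used in their applications. Its proof derives two quadratic equations and locates their roots by means of six lemmas and a table of inequalities, with computer algebra recommended for the calculations. The theorem is restated without proof in [3, Theorem 4], and we know of no simpler proof in the literature.

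The key to the proof in this paper is a choice of coordinates $(t,z)$ in which the type-II cost takes the form
$$
g(t)+\log z+1/z .
$$
The theorem then reduces to deciding whether $g$ is decreasing. No roots need to be located, and no result from [2] is used.

The ingredients are familiar. We absorb the two Gaussian factors one after the other, as in the innovations form of a Gaussian likelihood [4]. The minimization of $\log z+1/z$ is the single-variance rule of sparse Bayesian learning, cf. [5] and [6, eq. (16)]. The proof in [2] also eliminates one variance, but it does so in the stationarity equations. By separating the cost itself, we obtain the nature of the extrema along with their location.

Section II describes the setting and states both theorems, numbered as in [2] and with the case of equality made precise. Appendix A treats joint MAP estimation. Appendix B, which is independent of Appendix A, contains the proof of the main theorem.

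## II. The Prior and Its Two Thresholds

We write $\mathcal N(x;m,v)$ for the normal density with mean $m$ and variance $v$, which is understood as a Dirac delta if $v=0$. Throughout, we fix levels $a<b$ and a likelihood $\mathcal N(x;\mu,s^2)$ with $s>0$, and we set $d\triangleq b-a$. The (improper) prior of [1], [2] is
$$
\rho(x,\theta)\triangleq\mathcal N(x;a,\sigma_a^2)\,\mathcal N(x;b,\sigma_b^2),
\qquad \theta\triangleq(\sigma_a^2,\sigma_b^2). \tag{1}
$$
Unless stated otherwise, maxima, minima, and extrema are local and need not be strict.

### A. Joint MAP Estimation

Maximizing $\mathcal N(x;\mu,s^2)\rho(x,\theta)$ over $\theta$ leaves, up to a constant factor,
$$
G(x)\triangleq\frac{\mathcal N(x;\mu,s^2)}{|x-a|\,|x-b|}. \tag{2}
$$
As in [2], let $\phi(\zeta)$ be the discriminant, with respect to $x$, of
$$
P_\zeta(x)\triangleq(x-\mu)(x-a)(x-b)+\zeta\,(2x-a-b). \tag{3}
$$

**Theorem 1** (cf. [2, Theorem 1])**.** The polynomial $\phi$ is cubic and vanishes at exactly one real number $s_{\rm AM}^2$. Moreover:

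1. Apart from its poles $a$ and $b$, the function $G$ has no maximum if and only if $s^2\ge s_{\rm AM}^2$.
2. The function $G$ has only one stationary point, and $G''>0$ at that point, if and only if $s^2>s_{\rm AM}^2$. □

For the proof, see Appendix A.

### B. Type-II Estimation

Here, the variances are chosen to maximize
$$
F(\theta)\triangleq\int_{-\infty}^{\infty}\mathcal N(x;\mu,s^2)\,\rho(x,\theta)\,\mathrm dx \tag{4}
$$
over $\sigma_a^2,\sigma_b^2\ge0$. The point $(0,0)$, where (1) is undefined, is excluded. The estimate $\hat x$ is then the posterior mode for the chosen variances. In particular, the points
$$
\theta_a\triangleq(0,d^2)\qquad\text{and}\qquad\theta_b\triangleq(d^2,0)
$$
yield $\hat x=a$ and $\hat x=b$, respectively. For $\mu\ne(a+b)/2$, the threshold of [2] is
$$
s_{\rm EM}^2\triangleq
\begin{cases}
\dfrac{(a-\mu)^2\,d}{a+b-2\mu}, & \text{if } a-\dfrac d{\sqrt2}\le\mu<\dfrac{a+b}2,\\[2ex]
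\dfrac{(b-\mu)^2\,d}{2\mu-a-b}, & \text{if } \dfrac{a+b}2<\mu\le b+\dfrac d{\sqrt2},\\[2ex]
(3-\sqrt8)(a-\mu)(b-\mu), & \text{otherwise.}
\end{cases} \tag{5}
$$

**Theorem 2** (cf. [2, Theorem 2])**.** Let $\mu<(a+b)/2$.

1. The point $\theta_a$ is a maximum of $F$, and is its only extremum, if and only if $s^2\ge s_{\rm EM}^2$. In this case, the maximum is global. Otherwise, $F$ has a maximum at which both variances are positive.
2. The inequality $s^2>s_{\rm EM}^2$ holds if and only if all of the following are true:
   - $\theta_a$ is a maximum of $F$ and is its only extremum;
   - $\partial F/\partial\sigma_a^2<0$ at $\theta_a$;
   - $F$ has no stationary point at which both variances are positive.

For $\mu>(a+b)/2$, both statements hold with $\theta_b$ and $\partial F/\partial\sigma_b^2$ in place of $\theta_a$ and $\partial F/\partial\sigma_a^2$. □

For the proof, see Appendix B.

### C. Remarks

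1. In [2], the property in Part 1 of Theorem 2 is stated with the strict inequality $s^2>s_{\rm EM}^2$. However, the proof in [2] requires a nonzero slope at the binary point and counts every interior stationary point as an extremum. With these conventions, the original theorem is Part 2. With the usual meaning of "extremum", equality must be allowed, as in Part 1. Theorem 1 requires the same adjustment.
2. The branches of (5) have a common origin. The threshold is the maximum of the function $W$ in (14), which is attained either at the endpoint $t=1$ or at an interior point.
3. As in [2], both theorems describe the scalar objective functions. We make no claim about sequence models or about the convergence of particular algorithms.

## III. Conclusion

We have derived the scalar type-II threshold of the binarizing NUV prior from the monotonicity of a function of one variable. Necessity, sufficiency, and the case of equality all follow from the sign of one derivative. Whether a similar change of variables helps with several coupled binary variables is left open.

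## Appendix A: Proof of Theorem 1

The use of the discriminant of (3) is taken from [2]. However, we need neither the full expansion of $\phi$ nor the discriminant of $\phi$. Shifting $x$ does not change $\phi$, so we may assume $a=-\ell$ and $b=\ell$. Then
$$
P_\zeta(x)=x^3-\mu x^2+(2\zeta-\ell^2)x+\mu\ell^2 .
$$
The discriminant of $x^3+c_2x^2+c_1x+c_0$ is $-4c_1^3$ plus terms of lower degree in $c_1$. Thus $\phi$ is cubic with leading term $-32\zeta^3$.

A multiple root of a real cubic is real. A real $\zeta$ is therefore a root of $\phi$ if and only if $xP_\zeta'(x)-P_\zeta(x)=0$ and $P_\zeta'(x)=0$ for some real $x$. These equations read
$$
\mu=\frac{2x^3}{x^2+\ell^2}
\qquad\text{and}\qquad
2\zeta=\ell^2+2\mu x-3x^2. \tag{6}
$$
The map $x\mapsto2x^3/(x^2+\ell^2)$ is an increasing bijection of $\mathbb R$, so (6) has exactly one solution $(x,\zeta)$. Hence $\phi$ has exactly one real root $s_{\rm AM}^2$, and $\phi(s^2)$ has the sign of $s_{\rm AM}^2-s^2$.

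Now let $P\triangleq P_{s^2}$, so that
$$
(\log G)'(x)=\frac{P(x)}{s^2(\ell^2-x^2)}. \tag{7}
$$
Since $P(-\ell)<0<P(\ell)$, the monic cubic $P$ changes sign an odd number of times in $(-\ell,\ell)$ and an even number of times in each of the two outer intervals.

If $\phi(s^2)>0$, then $P$ has three simple real roots, at least two of which lie in the same interval. There, (7) changes sign in both directions, and $G$ has a maximum. If $\phi(s^2)\le0$, then $P$ changes sign only once, from negative to positive in $(-\ell,\ell)$, and the only extremum of $G$ off its poles is a minimum. This proves Part 1.

Finally, $\phi(s^2)<0$ holds if and only if $P$ has just one real root and this root is simple, which proves Part 2. ∎

## Appendix B: Proof of Theorem 2

The reflection $x\mapsto a+b-x$ exchanges the two cases of the theorem, so we assume $\mu<(a+b)/2$. With $\alpha\triangleq a-\mu$ and $\beta\triangleq b-\mu$, we then have
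$$
|\alpha|<\beta. \tag{8}
$$
In particular, $\beta\pm\alpha t>0$ for $0\le t\le1$, and $d=\beta-\alpha<2\beta$.

### A. Separating the Variables

Let
$$
t\triangleq\frac{s^2}{s^2+\sigma_a^2}\in(0,1],
\qquad
z\triangleq\frac{\sigma_b^2+s^2(1-t)}{(\beta-\alpha t)^2}>0. \tag{9}
$$
This change of coordinates is smooth, with the smooth inverse
$$
\sigma_a^2=s^2(1-t)/t,
\qquad
\sigma_b^2=z(\beta-\alpha t)^2-s^2(1-t). \tag{10}
$$
The point $\theta_a$ corresponds to $(t,z)=(1,1)$.

We shift $x$ by $\mu$ in (4). Completing the square gives
$$
\mathcal N(x;0,s^2)\,\mathcal N(x;\alpha,\sigma_a^2)
=\mathcal N(\alpha;0,s^2/t)\,\mathcal N\big(x;\alpha t,s^2(1-t)\big).
$$
Integrating against $\mathcal N(x;\beta,\sigma_b^2)$ is a convolution, which adds the variances:
$$
F(\theta)=\mathcal N(\alpha;0,s^2/t)\,\mathcal N\big(\beta;\alpha t,z(\beta-\alpha t)^2\big).
$$
In consequence,
$$
\mathcal L\triangleq-2\log(2\pi sF)=g(t)+h(z) \tag{11}
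$$
with
$$
g(t)\triangleq\frac{\alpha^2t}{s^2}-\log t+2\log(\beta-\alpha t),
\qquad
h(z)\triangleq\log z+\frac1z. \tag{12}
$$
The maxima of $F$ are the minima of $\mathcal L$, and vice versa.

### B. Derivatives and the Threshold

Since $h'(z)=(z-1)/z^2$, the only stationary point of $h$ is its strict global minimum at $z=1$. Next,
$$
g'(t)=\frac{\alpha^2}{s^2}-\frac{\beta+\alpha t}{t(\beta-\alpha t)}. \tag{13}
$$
Thus *$g'(t)$ has the sign of $W(t)-s^2$*, where
$$
W(t)\triangleq\alpha^2t\,\frac{\beta-\alpha t}{\beta+\alpha t},
\qquad
W'(t)=\alpha^2\left(\frac{2\beta^2}{(\beta+\alpha t)^2}-1\right). \tag{14}
$$

If $\alpha\le(\sqrt2-1)\beta$, then $W'\ge0$ on $(0,1]$, and the largest value of $W$ is $W(1)=\alpha^2d/(\alpha+\beta)$. Otherwise, $W$ increases until $\alpha t=(\sqrt2-1)\beta$ and decreases afterwards, and its largest value is $(\sqrt2-1)^2\alpha\beta=(3-\sqrt8)\alpha\beta$. Since $\beta=\alpha+d$, the first case is $\alpha\le d/\sqrt2$. Comparing with (5), we find
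$$
\max_{0<t\le1}W(t)=s_{\rm EM}^2. \tag{15}
$$
The maximizer is unique unless $\alpha=0$, in which case $W\equiv0$.

### C. No Extrema with $\sigma_b^2=0$

On this edge, (4) equals $\mathcal N(b;\mu,s^2)\,\mathcal N(b;a,\sigma_a^2)$, so $\mathcal L$ equals $h(\sigma_a^2/d^2)$ plus a constant. The only possible extremum of $\mathcal L$ on the edge is therefore a minimum at $\sigma_a^2=d^2$. At that point, (9) gives
$$
t=\frac{s^2}{s^2+d^2},
\qquad
\beta-\alpha t=\frac{d(s^2+\beta d)}{s^2+d^2},
\qquad
z=\frac{s^4+s^2d^2}{(s^2+\beta d)^2}<1,
$$
where the inequality follows from $d<2\beta$. Increasing $\sigma_b^2$ slightly leaves $t$ unchanged and moves $z$ towards $1$, which lowers $\mathcal L$. Hence this point is not a minimum.

### D. Extrema with $\sigma_b^2>0$

By (10), near a point with $\sigma_b^2>0$, the coordinates $t$ and $z$ can be varied independently, subject only to $t\le1$. By (11), such a point is an extremum of $\mathcal L$ if and only if $z=1$ and $t$ is a minimum of $g$ on $(0,1]$, and it is then a minimum. Likewise, for $t<1$, it is stationary if and only if $z=1$ and $g'(t)=0$.

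Moreover, *every zero $t\in(0,1)$ of $g'$ yields a point $(t,1)$ at which both variances are positive*. Indeed, $\sigma_a^2>0$ is clear, and inserting $z=1$ and $s^2=W(t)$ into (10) gives
$$
\sigma_b^2=\frac{\beta-\alpha t}{\beta+\alpha t}\,\big(\beta^2-\alpha^2t\big), \tag{16}
$$
which is positive by (8).

*Proof of Part 1.* If $s^2\ge s_{\rm EM}^2$, then (15) shows that $g'<0$ on $(0,1]$, except possibly at one point. Thus $g$ is strictly decreasing. It follows that $(t,z)=(1,1)$, which is $\theta_a$, is the global minimum of $\mathcal L$ and its only extremum.

If $s^2<s_{\rm EM}^2$, then $g'(t_0)>0$ for some $t_0\in(0,1]$. Since $g(t)\to\infty$ as $t\to0$, the function $g$ has a minimum in $(0,t_0)$. By (16), this yields a maximum of $F$ at which both variances are positive.

*Proof of Part 2.* At $\theta_a$, we have $h'(1)=0$ and $\mathrm dt/\mathrm d\sigma_a^2<0$, so $\partial F/\partial\sigma_a^2$ has the sign of $g'(1)$. The last two conditions of Part 2 therefore say that $g'(1)<0$ and that $g'$ has no zero in $(0,1)$. By continuity, this means $g'<0$ on all of $(0,1]$, which by (15) is equivalent to $s^2>s_{\rm EM}^2$. By Part 1, this inequality also implies the first condition. ∎
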